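# When Sharpness Cannot Replace Strength: Polynomial-Time Limits for Complier Effects under the Planted Clique Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** An instrument is sharp when covariates reveal who complies with it. A sharp instrument should be useful even when it is weak, since non-compliers can be found and set aside. We ask when this is computationally feasible. In our model the instrument is a fair coin, there are polynomially many covariates (somewhat more than $\sqrt n$ suffice), and compliance is determined by a linear rule with unit margin whose norm is a small power of $n$. With unlimited computation and enough compliers, the complier effect can be estimated as precisely as if compliers were labeled. Assuming the planted clique hypothesis, we show that under two-sided noncompliance this entire gain is lost in polynomial time. The local asymptotic minimax variance of polynomial-time estimators equals that of the Wald estimator, including the constant. Uniformly consistent estimation is possible only above the classical weak-instrument threshold, and at that threshold the Anderson–Rubin test is the maximin one-sided test of no effect. Without always-takers, a polynomial-time estimator does match the oracle. We give nearly matching rates between the two cases, which show that a vanishing fraction of always-takers removes the whole gain.

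## 1 Introduction

Under monotonicity, an instrumental variable identifies the average effect among compliers, the subjects whose treatment follows their encouragement (Imbens and Angrist, 1994). This effect has two familiar drawbacks. We do not observe whom it describes, and it is hard to estimate when compliers are rare. If the proportion of compliers, or *strength*, is $\mu$, then the Wald estimator has variance of order $1/(n\mu^2)$. It is inconsistent when $n\mu^2$ stays bounded (Staiger and Stock, 1997).

Kennedy, Balakrishnan and G'Sell (2020) addressed the first drawback with *sharpness*, which measures how well covariates predict compliance. They showed that sharpness varies independently of strength, so even a very weak instrument can single out a recognizable subgroup. Sharpness seems to address the second drawback as well. Non-compliers contribute only noise, and removing them would lower the variance to order $1/(n\mu)$.

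Many methods pursue this gain by weighting or screening on estimated compliance (Joffe and Brensinger, 2003; Coussens and Spiess, 2021; Abadie, Gu and Shen, 2024; Hazard and Löwe, working paper). Pashley, Keele and Miratrix (2024) trace most of the gain from post-stratification to dropping strata that contain no compliers. Mikusheva and Sun (2022, 2024) give an information bound for an unstructured first stage and note that structure can relax it.

So can sharpness stand in for strength? We study this question in a favorable case, where the instrument is perfectly sharp and the complier rule would be easy to learn from labels. The data then contain enough information to match an oracle who knows the compliers. Whether a feasible procedure can use that information depends on the always-takers.

### 1.1 Motivating Example

Consider an encouragement trial with strength $\mu=1/\sqrt n$, in which the non-compliers are split evenly between always-takers and never-takers. Compare two possible sets of covariates. In the first, the covariates are unrelated coin flips, and sharpness is zero. In the second, the compliers are exactly the subjects with a high average on an unknown subset of the covariates, and sharpness is one.

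In the first case no estimator is consistent. In the second, a search over subsets can locate the $\sqrt n$ compliers, because they form a large group in which treatment always agrees with assignment. The effect can then be estimated at rate $n^{-1/4}$.

We construct covariates of the second kind which, under the planted clique hypothesis, no polynomial-time procedure can distinguish from the first, even after seeing the outcomes. The construction also matters for strong instruments. With 30% compliers and equal residual variances, the oracle variance is 30% of the Wald variance. An estimator that discards the apparent non-compliers may, however, discard a hidden group of compliers of size $\sqrt n$ or more. Guarding against this turns out to cost exactly as much as keeping everyone.

### 1.2 Outline & Contributions

Section 2 sets out the model. Section 3 gives two estimators that match the oracle. One uses exhaustive search, and the other runs in polynomial time but needs always-takers to be very rare. Section 4 shows how compliers can be hidden while the joint law of instrument, treatment and outcome is left unchanged.

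Section 5 contains the main results. For polynomial-time procedures we derive:

- the exact efficiency bound (Theorem 2);
- nearly matching minimax rates as the share of always-takers varies (Theorem 3);
- the best attainable power against a positive effect with a weak instrument (Theorem 4).

Theorem 5 shows that knowing the covariate distribution exactly does not remove the obstacle. The table summarizes the attainable variance in our model, when $n\mu^2\to\infty$ and there are enough compliers to learn the rule.

| | No always-takers | Two-sided noncompliance |
|---|---|---|
| Unlimited computation | oracle | oracle |
| Polynomial time | oracle | Wald |

The upper bounds are unconditional. All polynomial-time lower bounds assume the planted clique hypothesis.

Reductions from planted clique were brought to statistics by Berthet and Rigollet (2013). We borrow the idea of reading rows of an adjacency matrix as observations from them and from Feldman et al. (2017), and the idea of aggregating blocks from Ma and Wu (2015). Brennan and Bresler (2020) hide small mixture components in other problems.

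The closest computational results are those of Diakonikolas et al. (2023a,b). They show that statistical query and low-degree methods need extra samples to learn halfspaces under label noise. Hardness of classification does not settle our question, because an effect estimator sees outcomes and need not classify anyone. It also does not yield an efficiency constant. We know of no earlier computational lower bound for estimating a complier effect.

## 2 Notation & Setup

We observe $n$ independent copies of $O=(X,Z,A,Y)$, with binary instrument $Z$, binary treatment $A$ and outcome $Y\in[0,1]$. The covariates are $X=(1,V,U)$, where $V$ is binary and possibly constant, and $U\in[-1,1]^d$. Write $A^z$ and $Y^a$ for potential treatments and outcomes, and $C=\mathbb 1(A^1>A^0)$ for complier status. The strength and the complier effect are
$$\mu=P(C=1),\qquad \theta=E(Y^1-Y^0\mid C=1).$$
Always-takers have $A^0=A^1=1$, and never-takers have $A^0=A^1=0$. We write $\mathbb P_n$ for the sample average and $\Phi$ for the standard normal distribution function.

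**Assumption 1 (Randomized Instrument).** $Z$ is a fair coin independent of $(X,A^0,A^1,Y^0,Y^1)$. Also $A=A^Z$, $Y=Y^A$, $A^1\ge A^0$ and $\mu>0$.

**Assumption 2 (Sharp Linear Rule).** For some $b$ with $\|b\|_1\le B$, we have $(2C-1)\,b^{\mathsf T}X\ge1$ almost surely.

**Assumption 3 (Growth).** $B=n^\beta$ for a fixed $\beta\in(0,1/4)$, and $B^4\sqrt n\le d\le n^{O(1)}$.

Assumption 3 is in force throughout. It allows $d<n$ when $\beta<1/8$. Let $\mathcal S_n$ be the set of laws satisfying Assumptions 1 and 2. Under each of them the compliance score $P(C=1\mid X)$ is zero or one, so sharpness equals one. We say that a strength sequence provides *enough compliers* if
$$n\mu_n/(B\log n)^4\to\infty. \tag{2.1}$$
For small $\beta$, this includes instruments much weaker than $n^{-1/2}$.

*Remark 1.* Changing the type of at most a fraction $n^{-2}$ of subjects turns any law in $\mathcal S_n$ into one with compliance score $\Phi(2\sqrt{\log n}\,b^{\mathsf T}X)$. Up to negligible error, our laws are therefore multivariate versions of the probit model in the simulations of Kennedy et al. (2020).

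A *polynomial-time procedure* is, for each $n$, a Boolean circuit of size $n^{O(1)}$, which may be drawn at random independently of the data. Inputs and outputs are binary fractions with polynomially many digits. This covers all randomized polynomial-time algorithms, and it lets them know the parameters of the model. Two sequences of random inputs are *indistinguishable* if every polynomial-time test accepts them with probabilities that differ by $o(1)$.

Let $G(N)$ be the random graph on $N$ vertices with edge probability $1/2$. Let $G(N,k)$ be the same graph with a clique added on $k$ uniformly chosen vertices.

**Hypothesis PC (Planted Clique).** Fix any $\eta,c>0$. Uniformly over $k\le N^{1/2-\eta}$ and over circuits of size at most $N^c$, the acceptance probabilities under $G(N)$ and $G(N,k)$ differ by $o(1)$ as $N\to\infty$.

This is the circuit form of a standard conjecture. For evidence see Jerrum (1992), Feldman et al. (2017) and Barak et al. (2019). Proofs of all our results are in the Appendix.

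## 3 Using Sharpness

### 3.1 Classifiers & Errors

Let $\mathcal E(h)=P\{h(X)\ne C\}$ be the error of a classifier $h$. Put $\tilde x=(x,-x,0)$, which has $\tilde d=2d+5$ coordinates. The observable variable $D=(2Z-1)(2A-1)$ satisfies $E(D\mid X)=P(C=1\mid X)$.

The *exhaustive classifier* minimizes $\mathbb P_n\{h(X)(1-2D)\}$ over the rules
$$h(x)=\mathbb 1(\tilde x_{j_1}+\dots+\tilde x_{j_J}>0),\qquad J=\lceil 4B^2\log n\rceil .$$
It is an empirical risk minimizer of the kind suggested by Kennedy et al. (2020), applied to the sparse rules of Schapire et al. (1998).

The *online classifier* takes as input a bound $\omega$ on the share of always-takers. Starting from the uniform probability vector $w_1$, it passes once through the data and sets
$$h_i(x)=\mathbb 1(w_i^{\mathsf T}\tilde x>0),\qquad G_i=2(2Z_i-1)\{h_i(X_i)Z_i-A_i\},\qquad w_{i+1,j}\propto w_{ij}(1-\eta G_i\tilde X_{ij}).$$
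The step $\eta$ is the largest power of two not exceeding $\min\{1/(8B),\,(\log\tilde d/(\omega n))^{1/2}\}$. The output is one of $h_1,\dots,h_n$, chosen uniformly. This takes polynomial time.

The update follows Littlestone (1988) and Cesa-Bianchi, Mansour and Stoltz (2007), and its analysis parallels that of Diakonikolas et al. (2023a). We chose $G_i$ so that it vanishes on every correctly classified subject who is not an always-taker.

**Proposition 1.** *Uniformly over $\mathcal S_n$, the exhaustive classifier has $E\,\mathcal E(\hat h)\lesssim B^2\log^2 n/n$. If the share of always-takers is at most $\omega$, the online classifier has*
$$E\,\mathcal E(\hat h)\lesssim \frac{B^2\log n}{n}+B\sqrt{\frac{\omega\log n}{n}} .$$

### 3.2 Estimation

The *oracle* $\hat\theta_{\rm or}$ is the difference in mean outcomes between the two arms among true compliers. The *screened estimator* $\hat\theta_{\rm sc}$ is the same difference among predicted compliers, where each half of the sample is classified by a rule trained on the other half. Empty averages are set to zero.

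**Proposition 2.** *If $n\mu\to\infty$ and the classifier has expected error at most $e_n$, then $\hat\theta_{\rm sc}-\hat\theta_{\rm or}=O_P(e_n/\mu)$. Under (2.1), this difference is $o_P\{(n\mu)^{-1/2}\}$ for the exhaustive classifier. The same holds for the online classifier if the share of always-takers is at most $\omega$ and $\omega B^2\log n=o(\mu)$.*

Thus, as far as information is concerned, sharpness fully replaces strength. With one-sided noncompliance it does so in polynomial time.

## 4 Hiding Compliers

Let $W=(V,Z,A,Y)$ be an observation without its high-dimensional covariates. A *table* is a law $Q$ for $W$, with binary $Y$, that arises under Assumption 1 and in which everyone with $V=1$ is a complier. Define
$$\varepsilon(Q)=Q(C=1,V=0),\qquad \rho(Q)=\max_w Q(C=1,V=0\mid W=w).$$
The first is the share of compliers whom $V$ misses. The second is their largest share within an observable cell.

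**Definition 1.** A sequence of tables is *hideable* if, for some $\kappa>0$ and all large $n$,
$$\varepsilon>0,\qquad \rho\le n^{-\kappa},\qquad n\varepsilon\rho\le n^{-\kappa}B^2 .$$

Treated compliers hide among always-takers, and untreated compliers hide among never-takers. If either group is absent, then $\rho=1$ and the definition fails.

Let $\mathcal S_n(Q)$ be the set of laws in $\mathcal S_n$ under which $W\sim Q$. They all have the strength and effect of $Q$. Let $Q\otimes\nu$ be the law in which $U$ is independent noise, drawn from the uniform distribution $\nu$ on $\{-1,1\}^d$.

**Theorem 1.** *Assume Hypothesis PC and let $Q_n$ be hideable. For all large $n$ there is a prior on $\mathcal S_n(Q_n)$ with the following property. If $P$ is drawn from the prior, a sample of size $2n$ from $P$ is indistinguishable from a sample of size $2n$ from $Q_n\otimes\nu$.*

To apply the theorem, take a polynomial-time procedure $T$. Let $\tilde T$ be the procedure that sees only $W_1,\dots,W_n$ and runs $T$ with noise in place of $U$. It does not depend on $Q_n$. Membership of the output in an interval can be checked by a small circuit, so for any intervals $I_n$,
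$$E_{\rm prior}\,P(T\in I_n)=Q_n(\tilde T\in I_n)+o(1). \tag{4.1}$$
Any guarantee that $T$ offers over perfectly sharp laws is therefore also met, on hideable tables, by a procedure that ignores $U$.

The first consequence concerns sharpness itself, and the subgroup bounds of Kennedy et al. (2020). They show that the bounds on the average effect in a subgroup $g(X)=1$ have length $\ell(g)=P(C=0\mid g=1)$.

Call a sequence of tables *two-sided* if $V\equiv0$ and $(A,Y)$ has, among non-compliers, a fixed law $q$ with four positive cells. Then $Q_n\otimes\nu$ has sharpness zero. Every law in $\mathcal S_n(Q_n)$ has sharpness one, and has a subgroup of size $\mu$ with $\ell=0$.

**Corollary 1.** *Let $Q_n$ be two-sided, with strength $\mu_n\le1/2$ satisfying (2.1).*

*(a) Assume Hypothesis PC and $n\mu_n^2\le n^{-\kappa}B^2$ for some $\kappa>0$. Any polynomial-time test of $Q_n\otimes\nu$ against $\mathcal S_n(Q_n)$ has worst-case error probabilities summing to at least $1-o(1)$. Moreover, for any $\delta>0$ and any subgroup $\hat g(x)$ computed in polynomial time from the data and $x$,*
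$$\inf_{P\in\mathcal S_n(Q_n)}P\big\{P(\hat g=1)\ge\mu_n\ \text{and}\ \ell(\hat g)\le1-\delta\big\}\to0 .$$

*(b) If $n\mu_n^2/(B^2\log n)\to\infty$, some polynomial-time test has both worst-case error probabilities tending to zero.*

For two-sided tables, $n\mu^2$ is proportional to the noncentrality of the first-stage F statistic. Sharpness thus becomes visible roughly when that statistic exceeds the complexity $B^2$ of the complier rule.

## 5 Efficiency in Polynomial Time

### 5.1 The Efficiency Bound

We localize around a reference table $Q_n$ in which compliers are as easy to recognize as possible, namely $V=C$. Its strength is $\mu_n\in(0,1)$. Compliers have $Y^a\sim\text{Bernoulli}(y_a)$ for fixed $y_0,y_1\in(0,1)$, and non-compliers have $(A,Y)\sim q_n$. Put $\theta_0=y_1-y_0$, $R=Y-\theta_0A$ and $v_c=\operatorname{var}(R\mid C=c)$, and define
$$\sigma_{\rm or}^2=\frac{4v_1}{n\mu_n},\qquad \sigma_{\rm W}^2=\frac{4\{\mu_nv_1+(1-\mu_n)v_0\}}{n\mu_n^2}.$$
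The second quantity is the nonparametric efficiency bound of Frölich (2007), which assumes nothing about sharpness. It is the asymptotic variance of the Wald estimator adjusted for $V$,
$$\hat\theta_{\rm W}=\frac{\mathbb P_n\{(2Z-1)(Y-\bar Y_V)\}}{\mathbb P_n\{(2Z-1)(A-\bar A_V)\}},$$
where the bars denote sample means within levels of $V$.

Choose $\delta_n$ with $\sqrt n\,\delta_n\to\infty$ and $\delta_n=o(\mu_n)$. Let $\mathcal N_n$ be the set of laws in $\mathcal S_n$ whose distribution of $W$ is within total variation distance $\delta_n$ of $Q_n$.

**Theorem 2.** *Suppose $n\mu_n^2\to\infty$ and $v_0$ is bounded away from zero.*

*(a) Under (2.1), the exhaustive screened estimator satisfies $(\hat\theta_{\rm sc}-\theta)/\sigma_{\rm or}\rightsquigarrow N(0,1)$ uniformly over $\mathcal N_n$.*

*(b) Assume Hypothesis PC and $\min_{a,y}q_n(a,y)\ge n^\kappa/B^2$ for some $\kappa>0$. For every polynomial-time estimator $\hat\theta$ and every nonnegative, nondecreasing, left-continuous loss $\mathcal L$,*
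$$\liminf_{n\to\infty}\ \sup_{P\in\mathcal N_n}E_P\,\mathcal L\!\left(\frac{|\hat\theta-\theta(P)|}{\sigma_{\rm W}}\right)\ \ge\ E\,\mathcal L(|N(0,1)|).$$

*(c) Uniformly over $\mathcal N_n$, $(\hat\theta_{\rm W}-\theta)/\sigma_{\rm W}\rightsquigarrow N(0,1)$. Hence the bound in (b) is attained for bounded losses.*

When $v_0=v_1$, the restriction to polynomial time multiplies the optimal variance by exactly $1/\mu_n$. The theorem covers fixed strength. It also allows the share of always-takers to vanish almost as fast as $B^{-2}$.

*Remark 2.* An estimator that tests the stratum $V=0$ for compliers, and drops it if none are detected, can match the oracle at the reference law. In an unrestricted model this is ordinary superefficiency, defeated by compliers spread thinly through the stratum. Assumption 2 rules out such alternatives, and part (a) confirms that no statistical obstacle remains. Part (b) shows that they return as sharp laws which look thinly spread to every feasible procedure.

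### 5.2 Minimax Rates

Let $\mathcal S_n(\mu_n,\omega_n)$ be the set of laws in $\mathcal S_n$ with strength at least $\mu_n$ and share of always-takers at most $\omega_n$. Define
$$r_n(x)=\min\left\{1,\ \frac1{\sqrt{n\mu_n}}+\frac{\min(1,x\sqrt{\omega_n})}{\mu_n\sqrt n}\right\}.$$

**Theorem 3.** *Let $\mu_n\le1/2$ satisfy (2.1), and let $\omega_n\in[0,1]$. There is a universal $c_0>0$ such that the following hold over $\mathcal S_n(\mu_n,\omega_n)$.*

*(a) Some estimator has error $O_P\{(n\mu_n)^{-1/2}\}$ uniformly. Every estimator satisfies*
$$\liminf_n\ \sup_P P\{|\hat\theta-\theta|\ge c_0(n\mu_n)^{-1/2}\}\ge3/8 .$$

*(b) Some polynomial-time estimator has error $O_P\{r_n(B\sqrt{\log n})\}$ uniformly. Under Hypothesis PC, for every $\kappa>0$, every polynomial-time estimator satisfies*
$$\liminf_n\ \sup_P P\{|\hat\theta-\theta|\ge c_0\,r_n(Bn^{-\kappa})\}\ge3/8 .$$

The polynomial-time rate moves from the oracle rate to the Wald rate as the share of always-takers grows from about $\mu/B^2$ to about $1/B^2$. Once $\omega_n\ge n^\kappa/B^2$, the upper and lower bounds agree up to a constant. In that case, under (2.1) and Hypothesis PC, uniformly consistent estimation in polynomial time is possible if and only if $n\mu_n^2\to\infty$.

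### 5.3 Testing with Weak Instruments

A test of no effect has *asymptotic level* $\alpha\in(0,1/2)$ if its rejection probability is at most $\alpha+o(1)$ uniformly over $\{P\in\mathcal S_n:\theta=0\}$. Let $z_\alpha=\Phi^{-1}(1-\alpha)$, and let $\hat s$ be the sample standard deviation of $Y$. The one-sided Anderson–Rubin (1949) test is here the intention-to-treat test. It rejects when
$$\sqrt n\,\mathbb P_n\{(2Z-1)(Y-\bar Y)\}>z_\alpha\hat s+n^{-1/4}.$$
The last term only guards against nearly constant outcomes.

**Theorem 4.** *Let $Q_n$ be two-sided, with strength $\mu_n$ and effect $\theta_n$. Suppose $n\mu_n^2\le n^{-\kappa}B^2$ for some $\kappa>0$, and $\sqrt n\,\mu_n\theta_n/\{2\operatorname{sd}_q(Y)\}\to\Delta\in(0,\infty)$.*

*(a) Some test has vanishing size, and power tending to one uniformly over $\mathcal S_n(Q_n)$.*

*(b) Under Hypothesis PC, every polynomial-time test of asymptotic level $\alpha$ satisfies*
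$$\limsup_n\ \inf_{P\in\mathcal S_n(Q_n)}P(\text{reject})\le\Phi(\Delta-z_\alpha).$$

*(c) The Anderson–Rubin test has asymptotic level $\alpha$ and attains this bound.*

Taking $\mu_n\asymp n^{-1/2}$ and a fixed effect gives the usual weak-instrument sequence. Moreira (2009) established optimality of the Anderson–Rubin test in the just-identified Gaussian model. With a sharp instrument the test is no longer optimal among all tests, but it remains maximin among feasible ones. In the laws used for (b), the complier effect does not vary with $X$. Targeting a compliance-weighted effect therefore does not avoid the bound.

### 5.4 Known Covariate Distribution

Our hidden compliers form a cluster in covariate space. One might hope to find them with a complete register of covariates, such as a voter file. Call a law *listed* if $U$ is uniform on a list of $\lceil nB\rceil$ vectors given $V=0$, and $U=(1,\dots,1)$ given $V=1$. The list and the number $P(V=1)$ then specify the covariate distribution exactly.

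**Theorem 5.** *Assume Hypothesis PC. Restrict the suprema to listed laws, and give the estimator the list and $P(V=1)$. The lower bound in Theorem 2(b) still holds if $\min q_n$ is bounded away from zero. The lower bound in Theorem 3(b) still holds if $\omega_n\ge1/4$.*

## 6 Discussion

In our model, sharpness governs how much the data contain about the complier effect. Under two-sided noncompliance and Hypothesis PC, strength governs how much of it a feasible procedure can be guaranteed to recover. This gives a new justification for the Wald estimator, the Anderson–Rubin test and the first-stage F statistic. It also bears on design: denying the control arm access to treatment can make the oracle variance attainable.

The results have limits. The lower bounds are conditional on Hypothesis PC and are worst-case statements, so screening may still help in a given study. They extend to any larger model, including those with nonlinear rules, imperfect sharpness or unknown instrument propensities. Our upper bounds use Assumptions 1 and 2. The lower bounds need many covariates and a specially constructed covariate law, and they do not cover fixed dimension or Gaussian covariates. In the intermediate range of Theorem 3 we determine the rate only up to an arbitrarily small power of $n$, and the efficiency constant there is open.

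## References

Abadie, A., Gu, J. and Shen, S. (2024). Instrumental variable estimation with first-stage heterogeneity. *J. Econometrics* 240.

Anderson, T. W. and Rubin, H. (1949). Estimation of the parameters of a single equation in a complete system of stochastic equations. *Ann. Math. Statist.* 20.

Balke, A. and Pearl, J. (1997). Bounds on treatment effects from studies with imperfect compliance. *J. Amer. Statist. Assoc.* 92.

Barak, B., Hopkins, S., Kelner, J., Kothari, P., Moitra, A. and Potechin, A. (2019). A nearly tight sum-of-squares lower bound for the planted clique problem. *SIAM J. Comput.* 48.

Berthet, Q. and Rigollet, P. (2013). Complexity theoretic lower bounds for sparse principal component detection. *COLT*.

Brennan, M. and Bresler, G. (2020). Reducibility and statistical-computational gaps from secret leakage. *COLT*.

Cesa-Bianchi, N., Mansour, Y. and Stoltz, G. (2007). Improved second-order bounds for prediction with expert advice. *Mach. Learn.* 66.

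Coussens, S. and Spiess, J. (2021). Improving inference from simple instruments through compliance estimation. arXiv:2108.03726.

Diaconis, P. and Freedman, D. (1980). Finite exchangeable sequences. *Ann. Probab.* 8.

Diakonikolas, I., Diakonikolas, J., Kane, D., Wang, P. and Zarifis, N. (2023a). Information-computation tradeoffs for learning margin halfspaces with random classification noise. arXiv:2306.16352.

Diakonikolas, I., Diakonikolas, J., Kane, D., Wang, P. and Zarifis, N. (2023b). Near-optimal bounds for learning Gaussian halfspaces with random classification noise. arXiv:2307.08438.

Feldman, V., Grigorescu, E., Reyzin, L., Vempala, S. and Xiao, Y. (2017). Statistical algorithms and a lower bound for detecting planted cliques. *J. ACM* 64.

Frölich, M. (2007). Nonparametric IV estimation of local average treatment effects with covariates. *J. Econometrics* 139.

Hazard, Y. and Löwe, S. Improving LATE estimation in experiments with imperfect compliance. Working paper.

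Imbens, G. and Angrist, J. (1994). Identification and estimation of local average treatment effects. *Econometrica* 62.

Jerrum, M. (1992). Large cliques elude the Metropolis process. *Random Structures Algorithms* 3.

Joffe, M. and Brensinger, C. (2003). Weighting in instrumental variables and G-estimation. *Stat. Med.* 22.

Kennedy, E., Balakrishnan, S. and G'Sell, M. (2020). Sharp instruments for classifying compliers and generalizing causal effects. *Ann. Statist.* 48. arXiv:1801.03635.

Littlestone, N. (1988). Learning quickly when irrelevant attributes abound. *Mach. Learn.* 2.

Ma, Z. and Wu, Y. (2015). Computational barriers in minimax submatrix detection. *Ann. Statist.* 43.

Mikusheva, A. and Sun, L. (2022). Inference with many weak instruments. *Rev. Econ. Stud.* 89.

Mikusheva, A. and Sun, L. (2024). Weak identification with many instruments. arXiv:2308.09535.

Moreira, M. (2009). Tests with correct size when instruments can be arbitrarily weak. *J. Econometrics* 152.

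Pashley, N., Keele, L. and Miratrix, L. (2024). Improving instrumental variable estimators with post-stratification. arXiv:2303.10016.

Schapire, R., Freund, Y., Bartlett, P. and Lee, W. S. (1998). Boosting the margin. *Ann. Statist.* 26.

Staiger, D. and Stock, J. (1997). Instrumental variables regression with weak instruments. *Econometrica* 65.

van der Vaart, A. and Wellner, J. (1996). *Weak Convergence and Empirical Processes.* Springer.

## Appendix A: Proofs of Propositions & Technical Lemmas

Inequalities between sequences are meant for all large $n$.

**Proof of Proposition 1.** Since $\|b\|_1\le B$, there is a probability vector $w^*$ with $b^{\mathsf T}x=B\,w^{*\mathsf T}\tilde x$.

*Exhaustive classifier.* Draw $j_1,\dots,j_J$ independently from $w^*$. By Hoeffding's inequality and Assumption 2, the resulting rule misclassifies a given subject with probability at most $e^{-J/(2B^2)}\le n^{-2}$. So some rule $h^*$ in the class has $\mathcal E(h^*)\le n^{-2}$. With probability at least $1-1/n$, it classifies the whole sample correctly.

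The classifier minimizes $\mathbb P_n\xi_h$, where $\xi_h=(h-C)(1-2D)$. We have $E\xi_h=\mathcal E(h)$, $|\xi_h|\le3$ and $E\xi_h^2\le9\mathcal E(h)$. Bernstein's inequality gives
$$P(\mathbb P_n\xi_h\le0)\le e^{-n\mathcal E(h)/21}.$$
There are at most $H=\tilde d^{\,J}$ rules. Outside an event of probability $1/n+1/H$, we therefore have $\mathbb P_n\xi_{h^*}=0$, and $\mathbb P_n\xi_h>0$ for every $h$ with $\mathcal E(h)\ge42\log H/n$. The claim follows since $H\ge n$ and $\log H\lesssim B^2\log^2n$.

*Online classifier.* Put $g_i=G_i\tilde X_i$, so that $|\eta g_{ij}|\le1/4$. For each $j$, comparing one unnormalized weight with the total gives
$$\prod_i(1-\eta g_{ij})\le\tilde d\,\prod_i(1-\eta\,w_i^{\mathsf T}g_i).$$
Apply $-u-u^2\le\log(1-u)\le-u$, valid for $|u|\le1/2$, and average over $j\sim w^*$. This yields
$$\sum_i(w_i-w^*)^{\mathsf T}g_i\le\frac{\log\tilde d}{\eta}+\eta\sum_iG_i^2. \tag{A.1}$$

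Condition on the past, on $X_i$ and on the subject's type. Then $G_i$ has mean $h_i(X_i)-C_i$. It is bounded by 2, and it is zero unless $h_i(X_i)\ne C_i$ or the subject is an always-taker. Furthermore,
$$(h_i-C_i)\,w_i^{\mathsf T}\tilde X_i\ge0,\qquad -(h_i-C_i)\,w^{*\mathsf T}\tilde X_i\ge\mathbb 1(h_i\ne C_i)/B .$$
Let $\bar e=n^{-1}\sum_iE\,\mathcal E(h_i)$, which is the expected error of the output. Taking expectations in (A.1) gives
$$\bar e/B\le\log\tilde d/(\eta n)+4\eta(\bar e+\omega).$$
Since $\eta\le1/(8B)$, we get $\bar e\le2B\log\tilde d/(\eta n)+8B\eta\omega$. Substituting $\eta$ proves the bound. Both arguments also apply to half the sample, with different constants. ∎

**Proof of Proposition 2.** Averages of numbers in $[0,1]$ over index sets $I$ and $I'$ differ by at most $|I\triangle I'|/|I|$. Each arm contains $(n\mu/2)\{1+o_P(1)\}$ compliers. By Markov's inequality, $O_P(ne_n)$ subjects are misclassified. This proves the first claim, and Proposition 1 gives the others. ∎

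The first lemma is the usual description of tables (Balke and Pearl, 1997).

**Lemma 1.** *Let $Z$ be a fair coin independent of $V$, and let $p(a,y\mid v,z)$ be a conditional law of $(A,Y)$ on $\{0,1\}^2$. Suppose*
$$c(v,a,y)=p(a,y\mid v,z=a)-p(a,y\mid v,z=1-a)$$
*is nonnegative and not identically zero. Then this law arises under Assumption 1, with $Q(C=1,Y^a=y\mid V=v)=c(v,a,y)$. The share of compliers in cell $(v,z,a,y)$ is $c(v,a,y)/p(a,y\mid v,z)$ if $a=z$, and zero otherwise.*

*Proof.* Given $V=v$, assign probability $p(a,y\mid v,z=1-a)$ to non-compliers with treatment $a$ and outcome $y$. The remaining probability equals $\sum_yc(v,a,y)$ for either value of $a$. Assign it to compliers, with the law of $Y^a$ proportional to $c(v,a,\cdot)$. ∎

The second lemma contains the reduction.

**Lemma 2.** *Assume Hypothesis PC and fix $\kappa>0$. Let $M\le nB^2$, and let $\rho,s>0$ satisfy $\rho\le n^{-\kappa}$ and $\rho s\le n^{-\kappa}B^2$. There is a random triple $(f,\nu^0,\nu^1)$ with the following properties.*

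*(i) The function $f$ is affine on $\{-1,1\}^d$, and its coefficients, including the intercept, have $\ell_1$ norm at most $B/4$. The law $\nu^0$ is supported on $\{f\le-1\}$, and $\nu^1$ on $\{f\ge1\}$.*

*(ii) Let $\pi\in[0,\rho]^M$ satisfy $\sum_j\pi_j\le s$. Given the triple, draw $U_j\sim(1-\pi_j)\nu^0+\pi_j\nu^1$ independently. Then $(U_1,\dots,U_M)$ is indistinguishable from $M$ independent draws from $\nu$. This holds uniformly over $\pi$ and over circuits of any fixed polynomial size.*

*Proof.* We may assume $\kappa<\beta$.

*Step 1: Parameters.* Put $t=\lfloor n^{\kappa/8}\rfloor$ and $m=\lceil B^2+2\min(M,s/\rho)\rceil$. Then $B^2\le m\le4nB^2$. Also $\rho^2m\le4n^{-\kappa}B^2$, so $\rho\le2t^{-4}B/\sqrt m$. Let $L$ be the largest odd integer not exceeding $B^2/t^4$, and set
$$k=\lceil\sqrt{mL}\,\rceil,\qquad N=tk^2,\qquad p=\frac kN=\frac1{tk},\qquad d_0=t^2kL .$$
Since $k\ge B\sqrt L\ge t^2L$, we have $d_0\le k^2$ and $Lp\le t^{-3}$. Also $d_0\le4B^4\sqrt n/t^4\le d$, and
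$$\rho_0:=1-(1-p)^L\ \ge\ \frac{Lp}2\ \ge\ \frac{B}{8t^3\sqrt m}\ \ge\ \rho .$$
Finally, $t\le N\le16n^2$. Hence $k=\sqrt{N/t}\le N^{1/2-\kappa/40}$, and any polynomial in $n$ is bounded by a polynomial in $N$. So Hypothesis PC applies to $G(N)$ and $G(N,k)$.

*Step 2: The map.* Given a graph on $N$ vertices, fix $mL$ row vertices and $d_0$ other column vertices. Record their adjacencies as a matrix of signs. Split the rows into $m$ groups of size $L$, and take the majority in each column of each group. Pad each of the $m$ resulting vectors to length $d$ with fair signs.

For each $j\le M$, with probability $\pi_j/\rho_0$ let $U_j$ be the next unused majority vector. Otherwise, or if none remains, draw $U_j$ from $\nu$. The expected number of requests is at most $\min(M,s/\rho)\le m/2$. By Chebyshev's inequality, the supply runs out with probability at most $2/m$.

This map is a random circuit of polynomial size. Under $G(N)$ its output is exactly $\nu^{\otimes M}$.

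*Step 3: The planted case.* For an urn of $N$ balls in two colors, the laws of $r$ draws with and without replacement are within $4r/N$ in total variation (Diaconis and Freedman, 1980). We use $r=mL+d_0\le2N/t$ vertices. At a cost of $8/t$, we may therefore suppose that they belong to the clique independently, each with probability $p$.

Let $S$ be the set of clique columns. Its size is binomial with mean $tL$, so conditioning on $|S|\ge tL/2$ costs $o(1)$. Given $S$, the majority vectors are independent with law $(1-\rho_0)\nu+\rho_0\nu_S$. Here $\nu_S$ is their law given that the group has at least one clique row. Up to $o(1)$ in total variation, the outputs are thus independent given $S$, with laws $(1-\pi_j)\nu+\pi_j\nu_S$.

*Step 4: The margin.* Condition on a positive number of clique rows in a group. The coordinates of its majority vector are independent. Those in $S$ have mean at least the probability that $L-1$ fair signs tie, which is at least $1/(2\sqrt L)$. Define
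$$f(u)=\frac{8\sqrt L}{|S|}\sum_{l\in S}u_l-2 .$$
Its norm is $8\sqrt L+2\le B/4$. Its mean is $-2$ under $\nu$, and at least $2$ given any positive number of clique rows. By Hoeffding's inequality,
$$\max\{\nu(f>-1),\ \nu_S(f<1)\}\le e^{-|S|/(128L)}\le e^{-t/256}.$$
Set $\nu^0=\nu(\,\cdot\mid f\le-1)$ and $\nu^1=\nu_S(\,\cdot\mid f\ge1)$. This replacement changes the output law by at most $Me^{-t/256}=o(1)$.

Neither the triple nor any error bound depends on $\pi$. A circuit that violated (ii), composed with the map, would therefore contradict Hypothesis PC. ∎

## Appendix B: Proofs of Theorems

**Proof of Theorem 1.** Apply Lemma 2 with $M=2n$, $\rho=\rho(Q_n)$, $s=2n\varepsilon(Q_n)\log n$, and half the exponent in Definition 1. Given the triple, define $P$ as follows. Draw $V$ and the potential variables as under $Q_n$. Draw $U$ from $\nu^1$ if $C=1$ and $V=0$, and from $\nu^0$ otherwise. Then draw $Z$ independently.

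Assumption 1 holds, and $W\sim Q_n$. Assumption 2 holds with $b^{\mathsf T}X=f(U)+BV/2$. So $P\in\mathcal S_n(Q_n)$.

The variables $W_1,\dots,W_{2n}$ are independent of the triple. Given them, the $U_i$ have the law in Lemma 2(ii), with $\pi_i=Q_n(C=1,V=0\mid W_i)\le\rho$. By Markov's inequality, $\sum_i\pi_i\le s$ with probability at least $1-1/\log n$. On that event, fix the $W_i$ as constants in the test and apply Lemma 2. Averaging over the $W_i$ completes the proof. ∎

**Proof of Corollary 1.** Given a rule $\hat g$ and a fresh sample, consider the test that rejects when
$$\textstyle\sum_i\hat g(X_i)\ge\log n\quad\text{and}\quad\sum_i\hat g(X_i)D_i\ge\tau\sum_i\hat g(X_i).$$
Under $Q_n\otimes\nu$, the $D_i$ are independent of the covariates and have mean $\mu_n$. By Hoeffding's inequality, the rejection probability vanishes whenever $\tau-\mu_n$ is bounded below by a positive constant. Under a law in $\mathcal S_n$, we have $E(D\mid\hat g=1)=1-\ell(\hat g)$.

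(a) Here $\varepsilon=\mu_n\le n^{-1/4}$ and $\rho=O(\mu_n)$, so $Q_n$ is hideable. Theorem 1 gives the first claim. For the second, run the test with $\tau=\delta/2$ on $n$ further observations. On the event in the statement, it rejects with probability $1-o(1)$. By Theorem 1, the probability of that event, averaged over the prior, must vanish.

(b) Train the online classifier on half the data with $\omega=1$, and run the test with $\tau=3/4$ on the other half. Proposition 1 gives $\mathcal E(\hat g)=o_P(\mu_n)$. Hence $P(\hat g=1)/\mu_n\to1$ and $\ell(\hat g)\to0$ in probability, and the test rejects with probability tending to one. ∎

**Proof of Theorem 2.** For bounded $\phi$,
$$E\{C\phi(Y^a)\}=2(2a-1)\,E\{(2Z-1)\mathbb 1(A=a)\phi(Y)\}.$$
So along any sequence in $\mathcal N_n$, the strength is $\mu_n\{1+o(1)\}$ and the complier outcome laws converge to those of $Q_n$. In particular $\theta\to\theta_0$. Put $\tau_n^2=\mu_nv_1+(1-\mu_n)v_0$, which is bounded away from zero.

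(a) Condition on the numbers of compliers in the two arms. The central limit theorem gives $(\hat\theta_{\rm or}-\theta)/\sigma_{\rm or}\rightsquigarrow N(0,1)$. Now apply Proposition 2.

(c) The denominator of $\hat\theta_{\rm W}$ is $(\mu_n/2)\{1+o_P(1)\}$. With $R_\theta=Y-\theta A$, the numerator of $\hat\theta_{\rm W}-\theta$ is
$$\mathbb P_n\big[(2Z-1)\{R_\theta-E(R_\theta\mid V)\}\big]+O_P(1/n).$$
The summands are bounded, with mean zero and variance $\tau_n^2+o(1)$. The central limit theorem gives the claim.

(b) Let $p$ be the conditional law of $(A,Y)$ under $Q_n$, and put
$$g(W)=(2Z-1)\{R-E(R\mid V)\}/\tau_n .$$
Under $Q_n$ this function is bounded, has mean zero given $(V,Z)$, and has variance one. Let $K_n=\min(\sqrt n\,\delta_n/8,\ \log n)$, which tends to infinity. For fixed $\lambda\in\mathbb R$, define $Q_{n,\lambda}$ by keeping the law of $(V,Z)$ and setting
$$p_\lambda(a,y\mid v,z)=p(a,y\mid v,z)\Big(1+\frac{\lambda g}{\sqrt n}\Big)+(1-v)(2a-1)(2z-1)\frac{K_n}{\sqrt n}.$$
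The last term places compliers in the stratum $V=0$. This leaves room to move in either direction along $g$ without violating monotonicity.

*These are hideable tables.* The probabilities sum to one. They are nonnegative because $\min q_n\ge n^\kappa/B^2\gg K_n/\sqrt n$. When $V=1$ we still have $A=Z$. When $V=0$,
$$c(0,a,y)=\{2K_n+O(1)\}/\sqrt n>0 .$$
By Lemma 1, $Q_{n,\lambda}$ is a table with
$$\varepsilon\lesssim n^{-1/2}\log n,\qquad \rho\lesssim n^{-1/2-\kappa}B^2\log n .$$
It is therefore hideable. It also lies within $\delta_n/2$ of $Q_n$, so $\mathcal S_n(Q_{n,\lambda})\subset\mathcal N_n$.

*The family is locally asymptotically normal.* We have $dQ_{n,\lambda}/dQ_{n,0}=1+\lambda g_n/\sqrt n$, where $g_n=g\,p/p_0$ and $p/p_0\to1$ uniformly on the support. Under $Q_{n,0}$, the function $g_n$ is bounded, with mean zero and variance tending to one. The log likelihood ratio of the sample is thus $\lambda\Xi_n-\lambda^2/2+o_P(1)$, where $\Xi_n=\sqrt n\,\mathbb P_ng_n\rightsquigarrow N(0,1)$.

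*The effect moves at the Wald scale.* For any table,
$$\theta-\theta_0=\frac{E\{(2Z-1)R\}}{E\{(2Z-1)A\}}.$$
At $\lambda=0$, this ratio is $o(1)$ and its denominator is $(\mu_n/2)\{1+o(1)\}$. Moving to $\lambda$ adds $\lambda\tau_n/\sqrt n$ to the numerator and $O(n^{-1/2})$ to the denominator. Hence
$$\{\theta(Q_{n,\lambda})-\theta(Q_{n,0})\}/\sigma_{\rm W}\to\lambda .$$

Given the last two facts, the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) applies. It states that every randomized estimator $\tilde\theta$ based on $W_1,\dots,W_n$ satisfies
$$\sup_{\Lambda\subset\mathbb R\ \text{finite}}\ \liminf_n\ \max_{\lambda\in\Lambda}\ E_{Q_{n,\lambda}}\mathcal L\big(|\tilde\theta-\theta(Q_{n,\lambda})|/\sigma_{\rm W}\big)\ \ge\ E\,\mathcal L(|N(0,1)|).$$

By monotone convergence, it suffices to prove (b) when $\mathcal L$ is a finite nonnegative combination of indicators $\mathbb 1(x>t_j)$. Let $\tilde\theta$ be $\hat\theta$ run with noise covariates. By (4.1), its risk under $Q_{n,\lambda}$ differs by $o(1)$ from an average of risks of $\hat\theta$ over $\mathcal S_n(Q_{n,\lambda})$. That average is at most the supremum over $\mathcal N_n$. This holds for each $\lambda$ in any finite set, which proves (b). ∎

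**Proof of Theorem 3.** We drop the index from $\mu_n$ and $\omega_n$.

*Upper bounds.* The oracle has error $O_P\{(n\mu)^{-1/2}\}$, so Proposition 2 gives the bound in (a). By Propositions 1 and 2 and (2.1), the online screened estimator has error
$$O_P\big\{(n\mu)^{-1/2}+B\sqrt{\omega\log n}\big/(\mu\sqrt n)\big\}.$$

Now consider $\mathbb P_n\{2(2Z-1)Y\}/\mathbb P_n\{2(2Z-1)A\}$, truncated to $[-1,1]$. Let $e_1$ and $e_2$ be the sampling errors in its numerator and denominator. Treating the cases $|e_2|\le\mu/2$ and $|e_2|>\mu/2$ separately bounds its error by
$$\min\{2,\ 4(|e_1|+|e_2|)/\mu\}=O_P[\min\{1,\ 1/(\mu\sqrt n)\}].$$
Using whichever estimator has the smaller bound gives the upper bound in (b).

*Lower bounds.* Suppose two laws for one observation have chi-squared divergence at most $1/(8n)$. By Pinsker's inequality, their samples are within $1/4$ in total variation. So under one of them, any estimator errs by at least half the difference in effects with probability at least $3/8$.

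For (a), let $V=C$ with $P(C=1)=\mu$, let all other subjects be never-takers, and let $U$ be constant. Take all potential outcomes to be fair coins. Then raise the mean of $Y^1$ among compliers by $\delta=1/(4\sqrt{n\mu})$. The divergence is $2\mu\delta^2=1/(8n)$, which proves (a).

This also proves (b) along indices with $\omega B^2\le\mu$, where $r_n(B)\le2(n\mu)^{-1/2}$. For the other indices, put
$$\omega'=\min(\omega,1/8),\qquad \varepsilon=\frac{\min(1,\ n^{-\kappa}B\sqrt{\omega'})}{8\sqrt n}.$$
Condition (2.1) implies $n\omega'\ge B^2$. Define tables $Q^0$ and $Q^1$ with four groups:

- compliers with $V=1$, of mass $\mu$;
- compliers with $V=0$, of mass $\varepsilon$;
- always-takers, of mass $\omega'$;
- never-takers, with the remaining mass, which is at least $1/4$.

All potential outcomes are fair coins, except that under $Q^j$ the compliers with $V=0$ have $Y^0=j$. The two effects differ by
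$$\frac{\varepsilon}{\mu+\varepsilon}\ge\frac12\min\Big(1,\frac\varepsilon\mu\Big).$$

The tables differ only in the two cells with $V=Z=A=0$. Each of these cells has mass at least $1/16$ and changes by $\varepsilon/2$. So the divergence is at most $8\varepsilon^2\le1/(8n)$.

Both tables have $\rho\le\max(\varepsilon/\omega',\,8\varepsilon)=\varepsilon/\omega'$. Therefore
$$\rho\le n^{-\kappa}B/\sqrt{n\omega'}\le n^{-\kappa},\qquad n\varepsilon\rho\le n^{-2\kappa}B^2,$$
and both are hideable. Also $\mathcal S_n(Q^j)\subset\mathcal S_n(\mu,\omega)$. Apply the two-point bound to $\tilde\theta$, and transfer it to $\hat\theta$ by (4.1). The larger of this bound and the bound in (a) is at least a universal multiple of $r_n(Bn^{-\kappa})$. ∎

**Proof of Theorem 4.** (a) Let $\hat h_i$ be the exhaustive classification of subject $i$, trained on the other half of the sample. Reject when
$$\textstyle\sum_i\hat h_i(2Z_i-1)Y_i>\big(\sum_i\hat h_i\big)^{1/2}\log n+B^2\log^3n .$$
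Uniformly over $\mathcal S_n$, only $O_P(B^2\log^2n)$ subjects are misclassified. So the left side equals
$$\textstyle\frac\theta2\sum_iC_i+O_P\big\{(\sum_iC_i)^{1/2}+B^2\log^2n\big\},$$
and $\sum_i\hat h_i=\sum_iC_i+O_P(B^2\log^2n)$. The size therefore vanishes. Under the alternative, the left side is of exact order $\sqrt n$. The right side is $o_P(\sqrt n)$, since $\mu_n\le n^{-1/4}$ and $\beta<1/4$.

(b) Define $Q_n'$, with $V\equiv0$, by pooling the outcome law across arms:
$$p'(a,y\mid z)=Q_n(Y=y)\,Q_n(A=a\mid Y=y,Z=z).$$
For either value of $a$, the difference in Lemma 1 equals
$$Q_n(Y=y)\,\{Q_n(A=1\mid Y=y,Z=1)-Q_n(A=1\mid Y=y,Z=0)\}.$$
Under $Q_n$, moving from $Z=0$ to $Z=1$ can only raise the probability of $(A,Y)=(1,y)$ and lower that of $(0,y)$. So the difference is nonnegative, and it is positive for some $y$. It is $O(\mu_n)$ because the cells of $q$ are positive.

Thus $Q_n'$ is a table, and its effect is zero because $Y$ is independent of $Z$. Both $Q_n$ and $Q_n'$ have $\varepsilon,\rho=O(\mu_n)$, so both are hideable. With $\bar y=Q_n(Y=1)$,
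$$\frac{dQ_n}{dQ_n'}=1+\frac{\mu_n\theta_n}{2}\cdot\frac{(2Z-1)(Y-\bar y)}{\bar y(1-\bar y)} .$$
The log likelihood ratio of the sample therefore tends to $N(-\Delta^2/2,\Delta^2)$ under $Q_n'$, and to $N(\Delta^2/2,\Delta^2)$ under $Q_n$.

Run the given test with noise covariates. By (4.1), it rejects under $Q_n'$ with probability at most $\alpha+o(1)$. By the Neyman–Pearson lemma, its power under $Q_n$ is at most $\Phi(\Delta-z_\alpha)+o(1)$. A second use of (4.1) transfers this bound to an average over $\mathcal S_n(Q_n)$, and hence to the infimum.

(c) Let $s^2=\operatorname{var}(Y)$. The statistic equals
$$\sqrt n\,\mathbb P_n\{(2Z-1)(Y-EY)\}+O_P(s/\sqrt n).$$
Its summands are bounded, with mean $\mu\theta/2$ and second moment $s^2$. Under the null, if $s<n^{-1/3}$, the statistic is $o_P(n^{-1/4})$. If $s\ge n^{-1/3}$, Lyapunov's theorem applies and $\hat s/s\to1$ in probability. This proves the level. The same expansion gives limiting power $\Phi(\Delta-z_\alpha)$ under $Q_n$. ∎

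**Proof of Theorem 5.** Let $Q$ be one of the tables $Q_{n,\lambda}$ or $Q^j$ used above. Under the stated conditions, $\gamma=Q(C=1\mid V=0)\lesssim n^{-1/2}\log n$. Let $F_c$ be the law of $(Z,A,Y)$ given $V=0$ and $C=c$. The ratio $\zeta=dF_1/dF_0$ is bounded by a constant.

Put $M=\lceil nB\rceil$. Draw independent $C_1,\dots,C_M\sim\text{Bernoulli}(\gamma)$. Then draw list entries $u_j\sim\nu^{C_j}$, using a triple from Lemma 2 whose parameters are chosen below. Define $P$ by drawing $V$ as under $Q$, and treating subjects with $V=1$ as under $Q$ with $U=(1,\dots,1)$. A subject with $V=0$ receives a uniform index $j$, covariates $u_j$, and potential variables from $Q(\,\cdot\mid V=0,C=C_j)$.

This is a listed law, and it belongs to $\mathcal S_n$ with the same rule as in Theorem 1. Its table is within
$$\Big|M^{-1}\textstyle\sum_jC_j-\gamma\Big|=o_P(n^{-1/2}) \tag{B.1}$$
of $Q$ in total variation.

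Draw $n$ subjects from $P$, and let $k_j$ be the number with index $j$. With probability tending to one, $\max_jk_j\le\lceil1/\beta\rceil+1$. The number of entries with $k_j\ge2$ is $O_P(n^2/M)$.

Condition on the $V_i$ and the indices, but not on the list. The values of $(Z,A,Y)$ are then independent across entries. At entry $j$, their density with respect to $F_0^{\otimes k_j}$ is
$$\textstyle1-\gamma+\gamma\prod_i\zeta_i ,$$
whereas independent sampling from $Q$ would give $\prod_i(1-\gamma+\gamma\zeta_i)$. These densities agree when $k_j\le1$, and otherwise both are $1+O(\gamma)$. The total squared Hellinger distance is thus $O_P(n^2\gamma^2/M)=o_P(1)$. So the $W_i$ and the indices are within $o(1)$ in total variation of a sample from $Q$ with independent uniform indices.

Given the $W_i$ and the indices, the $C_j$ are independent. On the event that the $k_j$ are bounded as above, their success probabilities are at most some $\rho=O(\gamma)$. Since $M\rho^2\lesssim B\log^2n$, Lemma 2 applies with $s=M\rho$ and $\kappa=\beta/2$. The list is therefore indistinguishable from independent noise, even given the $W_i$ and the indices.

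It follows that (4.1) holds, where $\tilde T$ now generates a noise list and the indices itself. The number $P(V=1)$ is the same for all tables compared within each lower bound, so $\tilde T$ still does not depend on the table.

By (B.1), with probability tending to one $P$ lies in the relevant model, $\mathcal N_n$ or $\mathcal S_n(\mu_n,\omega_n)$. Also $\theta(P)-\theta(Q)$ is $o_P(\sigma_{\rm W})$ in the first case and $o_P\{\varepsilon/(\mu+\varepsilon)\}$ in the second. The first error is absorbed by raising the thresholds $t_j$ by an arbitrarily small amount. The second is absorbed by taking $c_0$ at most half the constant obtained above. The rest of both proofs is unchanged. ∎
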